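# Query-Efficient Online $\ell_1$-Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multicalibration when group memberships are costly to evaluate. There are $N$ groups and $T$ rounds, and the learner may evaluate only $k<N/2$ groups on each context. We show that the minimax $\ell_1$-multicalibration error against an adaptive adversary is
$$\widetilde\Theta\Big(\min\Big\{1,\;T^{-1/3}+k^{-1/2}+\sqrt{N/(kT)}\Big\}\Big).$$
The two terms involving $k$ are already forced by multiaccuracy, so calibration costs essentially no additional queries. In particular, for $N\ge T$, the optimal rate $\widetilde O(T^{-1/3})$ is attainable about $T^{1/3}$ times faster than by enumerating the groups, for an arbitrary family and without an oracle. Our algorithm finds miscalibrated groups through audits of random precision, and corrects them using small random committees that it hides from the adversary.

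This saving disappears if the adversary sees past queries, or if the goal is swap multicalibration. In both cases the minimax error is $\widetilde\Theta(\min\{1,k^{-1/2}+(N/(kT))^{1/3}\})$.

## 1 Introduction

A forecaster is *calibrated* if, for every $p$, the outcomes average to about $p$ over the rounds in which it predicts $p$. *Multicalibration* (Hébert-Johnson et al., 2018) requires the same within every group of a family $\mathcal H$. In the online setting its statistical cost is understood. Noarov et al. (2025) and Ghuge, Muthukumar and Singla (2025) obtain $\ell_1$ error $\widetilde O(T^{-1/3})$ for finite families, and Collina et al. (2026) prove a matching lower bound.

These algorithms evaluate every group on every context. An evaluation may mean running a model, ordering a test, or asking a person a question, and families are often very large. Ghuge et al. address this cost by passing it to an optimization oracle. For an unstructured family, however, the oracle must itself evaluate the groups. Their reduction also has a striking asymmetry: its update uses all the groups, while its prediction uses only one. This leads to our question.

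> *On how many groups must a forecaster evaluate each context in order to be multicalibrated?*

We answer this question up to logarithmic factors. One group per prediction is too few, and all groups per update is polynomially more than necessary.

### 1.1 Online Multicalibration with a Query Budget

Let $\mathcal H$ consist of $N$ functions $h:\mathcal X\to[-1,1]$. In each round $t\in[T]$:

1. The adversary chooses a context $x_t$ and a label $y_t\in[0,1]$.
2. The learner adaptively *queries* at most $k$ groups. Querying $h$ returns $h(x_t)$.
3. The learner predicts $p_t\in[0,1]$ and then observes $y_t$.

The learner has no other access to $x_t$, either now or later. As usual, the adversary knows the algorithm and sees all past predictions. We call this the *private-query* model. In the *public-query* model, the adversary also sees which groups were queried in past rounds.

**Definition 1.1 (Errors).** Write $z_t(h)=h(x_t)(y_t-p_t)$. The $\ell_1$-multicalibration error and its swap version are
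$$K=\frac1T\max_{h\in\mathcal H}\sum_p\Big|\sum_{t:p_t=p}z_t(h)\Big|,\qquad K^{\rm swap}=\frac1T\sum_p\max_{h\in\mathcal H}\Big|\sum_{t:p_t=p}z_t(h)\Big|.$$
The *multiaccuracy* error is $\frac1T\max_h|\sum_tz_t(h)|$. It is at most $K$, and $K\le K^{\rm swap}\le1$.

The *minimax error* is the best expected error that can be guaranteed for all families of size $N$ and all adversaries. Throughout, $L=\lceil10\ln(2NT)\rceil$, and tildes hide powers of $L$.

### 1.2 Our Results

Our main result determines the rate with private queries.

**Theorem 1.2.** *For $1\le k<N/2$, the minimax value of $\mathbb E[K]$ with private queries is*
$$\widetilde\Theta\Big(\min\Big\{1,\;T^{-1/3}+k^{-1/2}+\sqrt{N/(kT)}\Big\}\Big).$$
*The lower bound holds for oblivious adversaries. Its two terms involving $k$ hold even for multiaccuracy on i.i.d. data.*

Thus the rate $\widetilde O(T^{-1/3})$ needs, and can be achieved with, $\widetilde\Theta(\min\{N,\,T^{2/3}+NT^{-1/3}\})$ queries per round. Our running time is nearly linear in the query budget. Error $\widetilde O(\varepsilon)$ is therefore reached in $O(\varepsilon^{-3})$ rounds and expected time $\widetilde O(N\varepsilon^{-2}+\varepsilon^{-5})$, whereas enumeration takes time $N\varepsilon^{-3}$.

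Our second result identifies what makes this possible.

**Theorem 1.3.** *For $1\le k<N/2$, the minimax error is*
$$\widetilde\Theta\Big(\min\Big\{1,\;k^{-1/2}+\big(N/(kT)\big)^{1/3}\Big\}\Big)$$
*for (a) $K$ with public queries, and (b) $K^{\rm swap}$ with either private or public queries.*

With full information, $K$ and $K^{\rm swap}$ have the same worst-case rate on large finite families. A query budget separates them polynomially. In particular, no method that works by controlling the swap error can prove Theorem 1.2.

**Comparison to Ghuge et al. (2025).** Their Algorithm 1 obtains a pair $(h_t,\theta_t)$ from an online linear-product optimization ($\mathtt{OLPO}$) subroutine. Its prediction then depends on $x_t$ only through $h_t(x_t)$. Lemma 4.1 below shows that every such algorithm has expected error at least $1/24$, for all $T$, on six binary groups over eight contexts.

The gap in their analysis is that the reward vector of round $t$ depends on the realized pair $(h_t,\theta_t)$, which their regret bounds for randomized subroutines do not allow. Their finite-class rate is unaffected: one can give the halfspace oracle the mean action, or appeal to Noarov et al. (2025). Their oracle-efficient algorithm uses the same reduction and also needs modification. We do not rely on these bounds.

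### 1.3 Our Techniques

On a grid of $m\approx1/\varepsilon$ predictions, the $\mathtt{OLPO}$ view of a violation is a pair consisting of a group and a vector of signs, one per grid point. Learning the signs for one group takes about $m/\varepsilon^2$ observations. We avoid learning them for most groups.

**Detection.** Noticing that a group is miscalibrated is cheaper than learning its signs. We audit each group at each grid point to a random precision, which is usually very coarse. This produces an alarm whose rate is proportional to the group's error, at a total cost of $O(\varepsilon^{-2})$ queries per group. Each alarm doubles the group's weight.

**Correction.** At each grid point, we learn signs only for a committee of $\widetilde O(\varepsilon^{-2})$ groups sampled by weight. An adversary who identified the committee could attack the other groups. We therefore add Gaussian noise to its output and replace it after $\varepsilon^{-2}$ uses. Its error then controls the weighted error of the whole family.

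**Lower bounds.** An adversary who sees the queries can bias a group in a random direction and redraw that direction whenever the group is queried. The learner sees only fair coins, while the bias accumulates between its queries.

## 2 Further Related Work

**Multicalibration.** Gupta et al. (2022) gave online algorithms for finite families, and Gopalan et al. (2023) introduced the swap notion. Oracle-based algorithms appear in Garg et al. (2024), Hu et al. (2025), Farina and Perdomo (2026), and Okoroafor (2026). Farina and Perdomo also treat delayed and censored outcomes. Bharti et al. (2025) replace unavailable memberships by proxies. To our knowledge, minimax multicalibration rates under a budget on group evaluations have not been studied.

**Limited observations.** Seldin et al. (2014) show that observing $k$ of $N$ experts gives average regret $\widetilde\Theta(\sqrt{N/(kT)})$. Running such a learner at each grid point yields the upper bound in Theorem 1.3. This is the baseline that Theorem 1.2 improves. Our $k^{-1/2}$ lower bound uses the standard bound on linear correlations of shallow decision trees (O'Donnell and Servedio, 2007).

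**Tools.** The halfspace oracle is due to Abernethy et al. (2011). Running gradient ascent for each group beneath a weighting of the groups follows Ghuge et al. We also adapt weight doubling from Clarkson (1995) and precision sampling from Andoni et al. (2011). Protecting a sample by differential privacy follows Dwork et al. (2015) and Hassidim et al. (2020). The Walsh construction in Section 4.3 is from Collina et al. (2026).

## 3 Query-Efficient Online Multicalibration

This section proves the following guarantee.

**Theorem 3.1.** *Let $m=2^r$ with $2\le m\le T^{1/3}$. There is an algorithm that makes at most $6L^2m^2+Nm^2/T$ private queries per round and has $\mathbb E[K]=O(L^3/m)$. Its expected total running time is $\widetilde O((N+T)m^2)$.*

To obtain the upper bound in Theorem 1.2, take the largest power of two not exceeding
$$\min\Big\{T^{1/3},\ \sqrt{k/(12L^2)},\ \sqrt{kT/(2N)}\Big\}.$$
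If this minimum is below $2$, the bound is trivial.

### 3.1 A Noisy Halfspace Oracle

Let $\mathcal P=\{0,1/m,\dots,1\}$ and $g:\mathcal P\to\mathbb R$. Suppose that *probing* $p$ returns an estimate $G(p)$ of $g(p)$.

The oracle probes $0$ and $1$. If $G(0)\le0$ it outputs $0$. Otherwise, if $G(1)\ge0$, it outputs $1$. In the remaining case, binary search finds adjacent points $p^-<p^+$ with $G(p^-)>0\ge G(p^+)$. The oracle outputs a random $p\in\{p^-,p^+\}$ with $\mathbb E[G(p)]=0$. It probes at most $r+2\le L$ distinct points, and always outputs one of them.

**Lemma 3.2.** *For every $y\in[0,1]$,*
$$\mathbb E[g(p)(y-p)]\le\frac1m\max_{p'}|g(p')|+2\sum_{p'}|G(p')-g(p')|,$$
*where $p'$ ranges over the probed points and the expectation is over the final random choice.*

*Proof.* In the two boundary cases, $G(p)(y-p)\le0$. Otherwise,
$$\mathbb E[G(p)(y-p)]=\mathbb E[G(p)(p^--p)]\le\max_{p'}|G(p')|/m.$$
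Replacing $G$ by $g$ on either side costs at most $\max_{p'}|G(p')-g(p')|$. ∎

### 3.2 The Algorithm

Set $s=Lm^2$ and $\Delta=1000LT/m$. The algorithm consists of *runs*, each using fresh randomness. We describe one run, ignoring the query budget for now.

**Blocks.** Each grid point has a current *block*. Once the point has been probed in $m^2$ rounds, its block is replaced by a new one. Index blocks in advance by a grid point and a serial number, so that there are at most $2T^2$ possible blocks. The number opened in a run is at most
$$m+1+(r+2)T/m^2\le LT/m^2.\tag{1}$$

**Tokens.** A *token* is a pair $a=(h,\ell)$, with group $h_a=h$ and weight $w_a=2^\ell/N$. Each group has one live token, initially $(h,0)$. When its *alarm* fires, $(h,\ell)$ dies and $(h,\ell+1)$ is born.

If the births of a round would raise the total weight of all tokens born in the run above $2$, the run *overflows* and ends instead. Hence at most $2N$ tokens are born, all with $\ell\le\log_2N$. There are at most $N^2$ possible tokens, of total weight at most $2N$.

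The *rounds of $(a,b)$* are those in which $a$ is live and $b$ is the current block of $p_t$. There are at most $m^2$ of them. Let $S_{a,b}(t)$ be the sum of $z_u(h_a)$ over these rounds $u\le t$, and define
$$D_{a,b}=\max_t|S_{a,b}(t)|,\qquad \Lambda_a=\sum_bD_{a,b}.$$

Also define $\theta_{a,b}$ to start at $0$ and, after each round $t$ of $(a,b)$, to move to the projection of $\theta_{a,b}+z_t(h_a)/m$ onto $[-1,1]$. These quantities are defined for all pairs, although the algorithm computes few of them.

**Committees.** For every pair, draw $c_{a,b}\sim\mathrm{Bernoulli}(q_a)$, where $q_a=\min\{1,sw_a\}$. The committee of $b$ consists of the tokens with $c_{a,b}=1$. Put $v_a=w_a/q_a=\max\{w_a,1/s\}$.

A probe of a point $p$ with current block $b$ queries the groups of the live committee members and returns
$$G_t(p)=g_t(p)+\xi,\qquad g_t(p)=\sum_{a\text{ live}}c_{a,b}\,v_a\,\theta_{a,b}\,h_a(x_t),\tag{2}$$
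where $\xi\sim\mathcal N(0,m^{-2})$ is fresh.

**Audits.** For every pair, draw an exponential variable $U_{a,b}$ of mean $\Delta$. For every token and round, draw $R_{a,t}$ uniformly from $(0,1)$. Define
$$\rho(u)=\min\{1,\,16Lm^2/u^2\}\cdot\mathbb I\{u\le2m^2\}.$$
In a round $t$ of $(a,b)$, the audit queries $h_a$ if $R_{a,t}\le\rho(U_{a,b})$. In that case it adds $z_t(h_a)/\rho(U_{a,b})$ to an estimate $\widehat S_{a,b}$, initially zero. The alarm of $a$ fires when $|\widehat S_{a,b}|\ge U_{a,b}$ for some $b$.

All the variables $c,U,R,\xi$ are independent.

> **Algorithm 1: One round of a run**
> 1. Run the halfspace oracle with the probes (2), obtaining $p_t$. Let $b$ be the current block of $p_t$.
> 2. Make the audit queries of the live tokens for $b$.
> 3. Predict $p_t$ and observe $y_t$.
> 4. Update the audit estimates, and update $\theta_{a,b}$ for the live committee members.
> 5. Process the alarms. On overflow, start a new run in the next round.
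> 6. Replace every block that has been probed $m^2$ times.

### 3.3 Analysis

Fix the adversary's randomness and the history before a run. The adversary is then a deterministic function of the predictions in that run. The next four lemmas concern this single run. The first is proved in Appendix A.

**Lemma 3.3 (Budget).** *With probability at least $1-4T^3e^{-L}$, every committee has at most $5s$ members born during the run, and every round has at most $Nm^2/T+L$ audit queries.*

We next show that the committees have small error.

**Lemma 3.4 (Committee error).** $\ \mathbb E\sum_{a,b}c_{a,b}v_aD_{a,b}\le19LT/m$.

*Proof.* Consider at most $m^2$ consecutive updates of $\theta=\theta_{a,b}$, starting from $\theta_0$. Telescoping $(u-\theta)^2$ gives the usual gradient ascent bound
$$\sum(u-\theta)z_t(h_a)\le m(u-\theta_0)^2/2+m/2\qquad\text{for all }u\in[-1,1].$$
Split the rounds of $(a,b)$ at a time when $D_{a,b}$ is attained. On the first part, let $u$ be the sign of the partial sum. On the second, let $u=0$. This gives $\sum\theta z_t(h_a)\ge D_{a,b}-2m$.

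Let $Y=\max_b\sum_{a\text{ born}}c_{a,b}v_a$. Summing over born tokens and opened blocks, and using (1),
$$\sum_{a,b}c_{a,b}v_aD_{a,b}\le\sum_tg_t(p_t)(y_t-p_t)+2LTY/m.$$

Since $v_a\le w_a+1/s$, we have $Y\le7$ on the event of Lemma 3.3, and $Y\le4N$ always. Hence $\mathbb EY\le8$. Also $|g_t|\le Y$, and each probe has expected absolute noise at most $1/m$. By Lemma 3.2, the sum over $t$ has expectation at most $(8+2L)T/m$. The total is at most $(8+18L)T/m\le19LT/m$. ∎

The noise lets us pass from the committees to all tokens.

**Lemma 3.5 (Transfer).** *For every possible pair $(a,b)$,*
$$w_a\mathbb E[D_{a,b}]\le3\,\mathbb E[c_{a,b}v_aD_{a,b}]+w_am^2e^{-L}.$$

*Proof.* This is immediate if $q_a=1$, so assume $q_a<1$ and $v_a=1/s$. Fix all randomness except $c=c_{a,b}$ and the noises $\xi_1,\dots,\xi_{m^2}$ of block $b$. Let $G_1,\dots,G_{m^2}$ be the answers to its probes, setting $G_j=\xi_j$ for probes that never occur.

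Because queries are private, the contexts, labels, predictions and alarms are determined by $(G_j)_j$ through a map that does not depend on $c$. The same is therefore true of $D_{a,b}$.

Given the earlier answers, $G_j$ is Gaussian with variance $m^{-2}$. Changing $c$ from $0$ to $1$ shifts its mean by an amount $d_j$ that is determined by those answers and satisfies $|d_j|\le1/s$. Let $P_c$ be the law of the answers. Under $P_0$,
$$\ln\frac{dP_0}{dP_1}=\frac{m^2}2\sum_jd_j^2-m^2\sum_jd_j\xi_j,\qquad m^2\sum_jd_j^2\le\frac{m^4}{s^2}=\frac1{L^2}.$$
The term $m^2\sum_jd_j\xi_j$ is a martingale sum that is sub-Gaussian with variance proxy $L^{-2}$. So the log-likelihood ratio exceeds $1$ with probability at most $e^{-L^2/8}\le e^{-L}$.

Since $0\le D_{a,b}\le m^2$, averaging over the fixed randomness yields
$$\mathbb E[D_{a,b}\mid c=0]\le3\,\mathbb E[D_{a,b}\mid c=1]+m^2e^{-L}.$$
The right side thus also bounds $\mathbb E[D_{a,b}]$. Finally, $\mathbb E[cv_aD_{a,b}]=w_a\mathbb E[D_{a,b}\mid c=1]$. ∎

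The last lemma says that a token dies after accumulating error about $\Delta$.

**Lemma 3.6 (Alarms).** *For every possible token $a$,*
$$\mathbb P(a\text{'s alarm fires})\le\frac2\Delta\mathbb E[\Lambda_a]+T^2e^{-L},\qquad \mathbb P(\Lambda_a>2L\Delta)\le2Te^{-L}.$$

*Proof.* Consider a *shadow run* that uses the same randomness but ignores the alarm of $a$. Since queries are private, its contexts, labels, predictions, births and blocks do not depend on $U_{a,\cdot}$ or $R_{a,\cdot}$. Condition on all other randomness, which fixes these quantities.

Let $D_b(t)=\max_{u\le t}|S_{a,b}(u)|$ in the shadow run, held constant after that run ends. Let $\Lambda(t)=\sum_bD_b(t)$. This function is nondecreasing, with increments at most $1$.

Perform the audits of $a$ along the entire shadow run. Let $\tau$ be the first time one fires, or $\infty$ if none does. The real and shadow runs agree through the prediction and label of round $\tau$. Hence $\tau$ is the real alarm time, and $\Lambda_a=\Lambda(\tau\wedge T)$.

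Call the audits *accurate* if $|\widehat S_{a,b}-S_{a,b}|\le U_{a,b}/2$ at all times, for every $b$ with $U_{a,b}\le2m^2$. Given $U_{a,b}=u\le2m^2$, the estimate is exact if $\rho(u)=1$. Otherwise its error is a sum of independent centered terms. Each is bounded by $1/\rho(u)\le u/(8L)$, and their total variance is at most $m^2/\rho(u)=u^2/(16L)$. The maximal form of Bernstein's inequality bounds the failure probability by $2e^{-3L/2}\le e^{-L}$. At most $T$ blocks contain a prediction, so accuracy fails with probability at most $Te^{-L}$.

For the first claim, let $\tau'$ be the first time at which $U_{a,b}\le2D_b(t)$ for some $b$. Then $\mathbb P(\tau'>t)=e^{-2\Lambda(t)/\Delta}$, and so
$$\mathbb P(\tau'\le T)\le\frac2\Delta\sum_{t\le T}\mathbb P(\tau'\ge t)\big(\Lambda(t)-\Lambda(t-1)\big)=\frac2\Delta\mathbb E[\Lambda(\tau'\wedge T)].$$
Accuracy implies $\tau'\le\tau$. Since $\Lambda\le T$, we obtain
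$$\mathbb P(\tau\le T)\le\frac2\Delta\mathbb E[\Lambda_a]+\Big(\frac{2T}\Delta+1\Big)Te^{-L}.$$
The claim follows from $2T/\Delta+1\le T$.

For the second claim, let $t^*$ be the first time with $\Lambda(t^*)\ge3L\Delta/2$. If there is none, we are done. The event $\Lambda_a>2L\Delta$ requires $\tau>t^*$. With accurate audits, this requires $U_{a,b}>\frac23D_b(t^*)$ for every $b$, which has probability at most $e^{-L}$. ∎

*Proof of Theorem 3.1.* Summing Lemma 3.5 and applying Lemma 3.4 gives
$$\mathbb E\sum_aw_a\Lambda_a\le57LT/m+4NT^3e^{-L}\le60LT/m.$$
Overflow requires $\sum_a2w_a\mathbb I\{a\text{'s alarm fires}\}>1$. By Markov's inequality and Lemma 3.6, its probability is at most
$$\frac4\Delta\cdot\frac{60LT}m+4NT^2e^{-L}\le\frac12.$$
This holds given any earlier history, so the expected number of runs is at most $2$.

By the triangle inequality, one run contributes at most $\max_h\sum_{a:h_a=h}\Lambda_a$ to $TK$. This quantity never exceeds $T$, and each group has at most $L$ tokens. By Lemma 3.6 and a union bound, its expectation is at most $2L^2\Delta+1$. Therefore
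$$\mathbb E[K]\le(4L^2\Delta+2)/T=O(L^3/m).$$

On the event of Lemma 3.3, a round uses at most $5sL+Nm^2/T+L\le6L^2m^2+Nm^2/T$ queries. To enforce the budget, the algorithm predicts $0$ from then on if it is ever about to exceed it. Over all runs this has probability at most $4T^4e^{-L}\le1/T$, which adds at most $1/T$ to the expected error. Appendix A bounds the running time. ∎

## 4 Lower Bounds for Private Queries

Assume $k<N/2$. In all lower bounds, $\mathcal X=\{\pm1\}^N$ and the groups are the coordinates. Replacing each $h$ by the two groups $(1\pm h)/2$ gives $\{0,1\}$-valued families, at the cost of a factor $2$ in both $N$ and the error. The learner's *view* consists of its random seed and the answers and labels it has received.

### 4.1 The Cost of Predicting

**Lemma 4.1.** *An i.i.d. adversary forces expected multiaccuracy error at least $1/(24\sqrt k)$, even if $x_t$ is fully revealed after each prediction. For $k=1$ and $N=3$, it forces error at least $1/12$.*

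*Proof.* Draw $x_t$ uniformly. Let $X$ be the sum of its first $2k+1$ coordinates, and set $y_t=\mathbb I\{X>0\}$. We may assume that the learner queries exactly $k$ distinct coordinates among these.

Let $(W_j)$ be a simple random walk. The sum $X'$ of the $k$ answers is distributed as $W_k$, and the unqueried coordinates have conditional mean zero. Hence $\mathbb E[Xp_t]=\mathbb E[X'p_t]\le\frac12\mathbb E|W_k|$. It follows that
$$\mathbb E[X(y_t-p_t)]\ge\tfrac12\big(\mathbb E|W_{2k+1}|-\mathbb E|W_k|\big)=\tfrac12\sum_{j=k}^{2k}\mathbb P(W_j=0)\ge\frac{\sqrt k}8,$$
using $\mathbb P(W_{2i}=0)\ge1/(2\sqrt i)$. For $k=1$, the middle expression equals $1/4$. Now average over the rounds and the $2k+1\le3k$ coordinates. ∎

### 4.2 The Cost of Finding a Group

From now on, the label encodes a fresh uniform sign $\sigma_t$. To *plant* a coordinate $h$ with bias $\pm\delta$ is to set $h(x_t)=\sigma_t\zeta_t$, where $\zeta_t$ is an independent sign of mean $\pm\delta$.

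**Claim 4.2.** *Let $0<\delta\le1/2$. Let $P_+,P_-,P_0$ be experiments that differ only in that $h$ is planted with bias $\delta,-\delta,0$, respectively, on a fixed set of rounds. Suppose that in those rounds the other coordinates are independent of $(\sigma_t,\zeta_t)$. Let $Q$ count the rounds of the set in which $h$ is queried, and put $\beta=\delta\sqrt{\mathbb E_0Q}$.*

1. *The law of the final view $V$ under each of $P_\pm$ is within total variation $\beta$ of its law under $P_0$.*
2. *If $\mathbb E_\pm[Z\mid V]=Z_0(V)\pm\delta A(V)$ with $0\le A\le n$, then $\frac12(\mathbb E_+|Z|+\mathbb E_-|Z|)\ge\delta(\mathbb E_0A-2\beta n)$.*

*Proof.* Given the preceding view, only the labels of the rounds counted by $Q$ have different laws. Each contributes $-\frac12\ln(1-\delta^2)\le\delta^2$ to $\mathrm{KL}(P_0\|P_\pm)$. Pinsker's inequality gives the first part.

For the second, apply Jensen's inequality given $V$. Then integrate $|Z_0+\delta A|+|Z_0-\delta A|\ge2\delta A$ against the following measure on views:
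$$\min\{P_+,P_-\}\ge P_0-(P_0-P_+)^+-(P_0-P_-)^+.\qquad∎$$

**Lemma 4.3.** *For every learner, some i.i.d. adversary forces expected multiaccuracy error at least $\frac1{128}\min\{1,\sqrt{N/(kT)}\}$.*

*Proof.* Let $y_t=(1+\sigma_t)/2$. Under $P_0$, let $x_t$ be uniform and independent of $\sigma_t$. Choose a coordinate $h$ whose expected number of queries satisfies $\mathbb E_0Q\le kT/N\le T/2$. Under $P_\pm$, plant it in all rounds with $\delta=\frac1{16}\min\{1,\sqrt{N/(kT)}\}$. Then $\beta\le1/16$.

Claim 4.2 applies to $Z=\sum_tz_t(h)$, with $n=T$ and with $A$ the sum of $|y_t-p_t|$ over the rounds in which $h$ is not queried. We have $\mathbb E_0A=(T-\mathbb E_0Q)/2\ge T/4$. So $\mathbb E|Z|\ge\delta T/8$ under one of $P_\pm$. ∎

### 4.3 The Cost of Calibrating

The remaining term $T^{-1/3}$ is known from Collina et al. (2026). We prove it in a more general form that also handles public queries.

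Let $m=2^r$ satisfy $2\le m\le\min\{N/4,T\}$. Divide $[1/4,3/4)$ into equal intervals $I_0,\dots,I_{m-1}$, with midpoints $\mu_0,\dots,\mu_{m-1}$. Round $t$ has *type* $i_t=t\bmod m$ and label $y_t=\mu_{i_t}+\sigma_t/4$. The number $T_j$ of rounds of type $j$ lies in $[T/(2m),2T/m]$.

The first $m$ coordinates of $x_t$ are the Walsh characters $\chi_u(i_t)$, where $\chi_u(i)$ is $-1$ raised to the sum of the binary digits of $i$ in positions $u\subseteq\{0,\dots,r-1\}$. We call the other coordinates *free*.

Let $\Gamma=\sum_t|\mu_{i_t}-p_t|$. Call a round *stray* if $p_t\notin I_{i_t}$. There are at most $4m\Gamma$ stray rounds.

**Claim 4.4.** *Suppose that $\sigma_t$ has conditional mean in $[-\delta,\delta]$ given the view at the time of prediction. Then $\mathbb E\Gamma\le(r+1)T\,\mathbb E[K]+\delta T/4$.*

*Proof.* Let $f_p(i)=1$ if $\mu_i\ge p$, and $f_p(i)=-1$ otherwise. Expand $f_p=\sum_u\hat f_p(u)\chi_u$.

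If $\min u=j$, then $\chi_u$ sums to zero on each dyadic interval of length $2^{j+1}$. The function $f_p$ is constant on all but at most one of these intervals. Hence $|\hat f_p(u)|\le2^{j+1}/m$. There are $m/2^{j+1}$ such sets $u$. Including $u=\emptyset$, we get $\sum_u\sup_p|\hat f_p(u)|\le r+1$. Therefore
$$\Gamma+\tfrac14\sum_tf_{p_t}(i_t)\sigma_t=\sum_tf_{p_t}(i_t)(y_t-p_t)\le(r+1)TK.$$
Taking expectations proves the claim. ∎

For each free coordinate $h$ and type $i$, the adversary keeps an independent uniform sign $\zeta_{h,i}$, and sets $h(x_t)=\sigma_t\zeta_{h,i_t}$. It follows one of two rules.

- **Oblivious rule.** Redraw $\zeta_{h,i_t}$ after every round $t$.
- **Public rule.** Redraw $\zeta_{h,i_t}$ after round $t$ exactly when $h$ was queried in that round.

A *stretch* of $h$ is a nonempty set consisting of all rounds that use one draw of one of its signs.

**Lemma 4.5.** *Under either rule, if some free coordinate has at most $m^3$ stretches in expectation, then $\mathbb E[K]\ge1/(400m(r+1))$.*

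*Proof.* Let $h$ be that coordinate, and put $\gamma=1/400$. Suppose that $\mathbb E[K]<\gamma/(m(r+1))$.

Condition on the view before round $t$ and on all discarded signs. The current signs are independent and uniform, because none has been queried since it was drawn. Thus $x_t$ is independent of $\sigma_t$. Even after conditioning on all of $x_t$, each of $\sigma_t$ and $\zeta_{h,i_t}=\sigma_th(x_t)$ is uniform. Claim 4.4 with $\delta=0$ gives $\mathbb E\Gamma\le\gamma T/m$.

For a stretch $J$ of $h$, let $\zeta_J$ be its sign, and let $n_j(J)$ count its rounds with $p_t\in I_j$. Set $M_j=\sum_J\zeta_Jn_j(J)$. Since $z_t(h)=\zeta_{h,i_t}/4+h(x_t)(\mu_{i_t}-p_t)$,
$$TK\ge\tfrac14\sum_j|M_j|-\Gamma.\tag{3}$$

Add the terms of $M_j$ as their signs are discarded. After round $T$, add the remaining terms one at a time. By the conditioning argument above, each $\zeta_J$ is still uniform when $n_j(J)$ has been determined. So the partial sums form a martingale.

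Burkholder's inequality (1973, Theorem 3.1) states that a finite martingale starting at zero, with differences $d_i$ and final value $M$, satisfies
$$\lambda\,\mathbb P\Big(\big(\textstyle\sum_id_i^2\big)^{1/2}\ge\lambda\Big)\le3\,\mathbb E|M|\qquad\text{for all }\lambda>0.$$

Call type $j$ *good* if it has at most $T/(4m)$ stray rounds and at most $4m^2$ stretches of $h$. By Markov's inequality, the expected number of other types is at most $16\gamma m+m/4\le m/2$. A good type has at least $T/(4m)$ rounds that are not stray. Cauchy–Schwarz over its stretches gives $(\sum_Jn_j(J)^2)^{1/2}\ge T/(8m^2)$. Hence
$$\sum_j\mathbb E|M_j|\ge\frac13\cdot\frac T{8m^2}\cdot\frac m2=\frac T{48m}.$$
By (3), $\mathbb E[K]\ge(1/192-\gamma)/m>\gamma/m$, a contradiction. ∎

**Remark 4.6.** The restriction $m\le\min\{N/4,T\}$ is harmless when proving a lower bound of $\widetilde\Omega(1/m)$. If $m>N/4$, then $k<2m$, and Lemma 4.1 gives $\Omega(1/m)$. If $m>T$, Lemma 4.3 gives $\Omega(1/m)$.

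*Proof of Theorem 1.2.* The upper bound was proved in Section 3. Lemmas 4.1 and 4.3 give the two lower-bound terms involving $k$. For the third, let $m\ge2$ be the least power of two with $m^3\ge T$. Under the oblivious rule every free coordinate has $T$ stretches, so Lemma 4.5 or Remark 4.6 applies. ∎

## 5 Public Queries and Swap Multicalibration

We prove Theorem 1.3 through one upper bound and two lower bounds.

### 5.1 The Upper Bound

**Lemma 5.1.** *With public queries, one can guarantee*
$$\mathbb E[K^{\rm swap}]=O\big(L^{3/2}k^{-1/2}+L(N/(kT))^{1/3}\big).$$

*Proof.* Let $q=\lfloor k/2\rfloor/N$. The claim is trivial unless $k\ge4L$ and $qT\ge8$. Let $m$ be the largest power of two with $m^3\le qT$, and put $\eta=q/m$.

Each grid point $p$ runs exponential weights with step size $\eta$ on the $2N$ signed groups $\pm\mathcal H$. Write $\nu_{t,p}$ for its distribution, and let $g_t(p)=\mathbb E_{h\sim\nu_{t,p}}h(x_t)$. Choose $p_t$ by the halfspace oracle, answering each probe with the average of $\lfloor k/(2L)\rfloor$ fresh samples. Lemma 3.2 gives
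$$\mathbb E[g_t(p_t)(y_t-p_t)]\le1/m+4L^{3/2}k^{-1/2}.\tag{4}$$

Independently, query a uniform set of $\lfloor k/2\rfloor$ groups. Let $\hat z_t(h)=z_t(h)/q$ for these groups and their negatives, and $\hat z_t(h)=0$ otherwise. Give $\hat z_t$ to the learner at $p_t$.

Since $|\eta\hat z_t|\le1$, the standard regret bound gives, for each $p$,
$$\max_{h\in\pm\mathcal H}\sum_{t:p_t=p}\hat z_t(h)\le\frac{\ln(2N)}\eta+\sum_{t:p_t=p}\mathbb E_{h\sim\nu_{t,p}}\big[\hat z_t(h)+\eta\hat z_t(h)^2\big].\tag{5}$$
Each summand on the right has conditional mean at most $g_t(p_t)(y_t-p_t)+\eta/q$.

Next, $e^x\le1+x+x^2$ for $|x|\le1$. Hence the process $\exp\big(\eta\sum_{t:p_t=p}(z_t(h)-\hat z_t(h)-\eta/q)\big)$ is a supermartingale. Summing over $h$ and applying Jensen's inequality,
$$\mathbb E\max_{h\in\pm\mathcal H}\sum_{t:p_t=p}\big(z_t(h)-\hat z_t(h)-\eta/q\big)\le\frac{\ln(2N)}\eta.\tag{6}$$

Sum (5) and (6) over $p$ and use (4). This yields
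$$\mathbb E[K^{\rm swap}]\le\frac3m+\frac{4L^{3/2}}{\sqrt k}+\frac{2m(m+1)\ln(2N)}{qT},$$
and the last term is $O(L/m)$. ∎

### 5.2 The Lower Bounds

Let $m=2^r\ge2$ be the least power of two with $m^3\ge4kT/N$. By Remark 4.6, we may assume $m\le\min\{N/4,T\}$. We use the types, labels and Walsh coordinates of Section 4.3.

**Lemma 5.2.** *With public queries, an adversary forces $\mathbb E[K]=\Omega(1/(m\log m))$.*

*Proof.* Under the public rule, a free coordinate has at most $m$ more stretches than queries. Some free coordinate therefore has at most $kT/(N-m)+m\le m^3$ stretches in expectation. Apply Lemma 4.5. ∎

**Lemma 5.3.** *An oblivious adversary forces $\mathbb E[K^{\rm swap}]=\Omega(1/(m\log m))$.*

*Proof.* Let $\gamma=1/400$ and $\delta=\gamma/m$. Independently for each type $j$, choose a uniform free coordinate $h_j$ and a uniform sign $\omega_j$. In rounds of type $j$, plant $h_j$ with bias $\omega_j\delta$, and let the other free coordinates be independent uniform signs.

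We may assume $\mathbb E[K]\le\gamma/(m(r+1))$, since otherwise we are done. Let $X_j$ count the stray rounds of type $j$. Because $|\mathbb E[\sigma_t\mid x_t]|=\delta$ given the planted parameters and the past, Claim 4.4 gives
$$\sum_j\mathbb EX_j\le4m\,\mathbb E\Gamma\le5\gamma T.$$
Define $Z_j=\sum_{t:p_t\in I_j}z_t(h_j)$, so that $TK^{\rm swap}\ge\sum_j|Z_j|$.

Fix $j$, the coordinate $h_j$, and the parameters of the other types. Apply Claim 4.2 to the rounds of type $j$, with $Z=Z_j$ and $n=T_j$. Here $A$ is the sum of $\sigma_t(y_t-p_t)$ over the rounds of type $j$ that are not stray and in which $h_j$ is not queried. Each term lies in $[1/8,3/8]$, so $8A\ge T_j-X_j-Q$. The first part of the claim also gives
$$\mathbb E_0X_j\le\tfrac12(\mathbb E_+X_j+\mathbb E_-X_j)+\beta T_j.$$

The experiment $P_0$ does not depend on $h_j$. Averaged over $h_j$, the quantity $\mathbb E_0Q$ is therefore at most $kT_j/(N-m)\le\min\{2T_j/3,\,m^2\}$. By Jensen's inequality, the average of $\beta$ is at most $\delta m=\gamma$. Averaging the second part of Claim 4.2 over all parameters gives
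$$\mathbb E|Z_j|\ge\frac\delta8\Big(\frac{T_j}3-\mathbb EX_j-17\gamma T_j\Big).$$
Summing over $j$, we obtain $\mathbb E[K^{\rm swap}]\ge\frac\delta8(\frac13-22\gamma)\ge\delta/32$. ∎

*Proof of Theorem 1.3.* Lemma 5.1 gives all the upper bounds. Since $1/m=\Omega(\min\{1,(N/(kT))^{1/3}\})$, the lower bounds follow from Lemmas 4.1, 5.2 and 5.3. ∎

**Possible extensions.** We have not optimized the logarithmic factors, and our lower bounds do not cover $N/2\le k<N$. They also concern worst-case families. In a structured family, such as thresholds, a few answers can determine many memberships. It would be interesting to characterize the query budget of a given family.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.3

Call $(c_{a,\cdot},U_{a,\cdot},R_{a,\cdot})$ the *seed* of token $a$. It has no effect on the run before $a$ is born. Fix all other randomness and reveal the seeds in order of birth, breaking ties in a fixed way. The identity of the next token is determined by the seeds already revealed, so its seed is fresh.

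Let $F_a$ be an event depending only on the seed of $a$. Suppose that $\sum_{a\text{ born}}\mathbb P(F_a)\le\mu$ always. In birth order, $\exp\big(\sum_a(\mathbb I\{F_a\}-(e-1)\mathbb P(F_a))\big)$ is a supermartingale. Markov's inequality gives
$$\mathbb P\Big(\sum_{a\text{ born}}\mathbb I\{F_a\}\ge2\mu+L\Big)\le e^{-L}.$$

For a fixed block $b$, take $F_a=\{c_{a,b}=1\}$. We may use $\mu=2s$, and $2\mu+L\le5s$.

For a fixed block $b$ and round $t$, take $F_a=\{R_{a,t}\le\rho(U_{a,b})\}$. Then
$$\mathbb P(F_a)\le\frac1\Delta\int_0^\infty\min\{1,16Lm^2/u^2\}\,du=\frac{8m\sqrt L}\Delta\le\frac{m^2}{4T}.$$
At most $2N$ tokens are born, so we may use $\mu=Nm^2/(2T)$. A union bound over at most $2T^2$ blocks and $2T^3$ pairs $(b,t)$ completes the proof. ∎

### A.2 Running Time

We charge unit cost for a query, an arithmetic operation, and a draw from a standard distribution. Only pairs $(a,b)$ with $c_{a,b}=1$ or $U_{a,b}\le2m^2$ need to be stored.

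When a token is born, we draw its variables for the $m+1$ current blocks. This costs $O(Nm)$ per run.

When a block opens, we find its stored pairs by geometric skipping through the list of tokens at each level $\ell$. This is valid because tokens of equal level have equal inclusion probabilities. The expected cost is $O(L+s+Nm^2/\Delta)$ per block, and hence $O(L^2T+Nm)$ per run by (1).

Each stored audit is filed under the next prediction in its block that it will sample, using a geometric waiting time. Dead tokens are discarded when next encountered. All remaining work is $\widetilde O(1)$ per query or probe. Since the expected number of runs is at most $2$, the expected total time is $\widetilde O((N+T)m^2)$. ∎
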